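# Symmetrization and Rio's inequality for strongly mixing random variables in smooth curved Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound sums of strongly mixing random variables in a separable Banach space that is 2-smooth and satisfies a summable form of Pisier's curvature condition. Examples are $L_r$ and the Schatten classes for $2\le r<\infty$ and, after renorming, all separable Banach lattices of type 2. Rio's covariance inequality can fail in these spaces. We prove that his maximal moment inequalities nevertheless hold as on the real line. Hence the invariance principle holds under the optimal scalar condition of Doukhan, Massart and Rio, and a separable Banach lattice obeys the central limit theorem under that condition if and only if it has type 2. If the space is also UMD, we obtain block symmetrization and desymmetrization in $\mathcal L_q$, $1<q\le2$, with a remainder that involves neither the dimension nor a Gaussian approximation. Conversely, the maximal inequality forces a vector-valued Poincaré inequality on expanders. For uniformly convex spaces, that property is equivalent to a uniform law of large numbers for bounded strongly mixing sequences.

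## 1 Introduction

Let $\{x_t\}_{t=1}^n$ be zero mean random variables in a separable real Banach space $(\mathbb B,|\cdot|)$, and write $S_k:=\sum_{t\le k}x_t$ and $\bar x_n:=S_n/n$. Let $\alpha_j$ bound their strong mixing coefficients, with $\alpha_0=1$, and let $Q$ bound the upper quantile functions of the $|x_t|$. If $\mathbb B$ is 2-smooth and *Dini curved* (Section 2.1), we prove

$$
\mathbb E\max_{k\le n}|S_k|^2\le \mathcal K_{\mathbb B}\,n\Lambda,\qquad \Lambda:=\sum_{j\ge0}\int_0^{\alpha_j}Q^2(u)\,du. \tag{1}
$$

Stationarity is not required, and $\mathcal K_{\mathbb B}$ depends only on the space. Suppose $\mathbb B$ is also UMD, with constant $\beta_q$, and let $\eta_t$ be Rademacher multipliers that are constant on blocks of length $b$. Then for $1<q\le2$,

$$
\|\bar x_n\|_q\le\beta_q\Big\|\frac1n\sum_{t=1}^n\eta_tx_t\Big\|_q+K\frac{\mathcal R_b}{\sqrt n}, \tag{2}
$$

and the same holds with the two means interchanged. The remainder $\mathcal R_b$ is explicit, and it vanishes as $b\to\infty$ whenever $\Lambda<\infty$.

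Our starting point is Hill [2025a], who studies block symmetrization in the maximum norm and applies it to a Nemirovski-type moment bound; see also Hill [2025b]. His remainder contains Kolmogorov distances to a Gaussian maximum, so it is shown to be small only after a central limit theorem has been proved. Under independence the order is the opposite: moment bounds follow from the geometry of the norm, and limit theorems follow from them. We ask for which norms this remains true under strong mixing.

On the real line (1) is due to Rio [2017, Theorem 3.1]. There $\Lambda<\infty$ is the condition of Doukhan et al. [1994] for the invariance principle, and it is optimal (see also Bradley [1997]). Merlevède et al. [1997] and Dedecker and Merlevède [2003] extended the limit theorems to Hilbert space.

For smooth Banach spaces there are projective criteria [Dedecker and Merlevède, 2015; Cuny, 2017; Bigot, 2024]. They require control of the norm of a conditional mean, which absolute regularity supplies by coupling. Strong mixing gives no such coupling in infinite dimension [Dehling, 1983]. Indeed, summing covariance bounds lag by lag in $L_r$ requires at least $\sum_j\alpha_j^{2/r}<\infty$, even for bounded variables (Remark 2.1). Entropy methods, most recently Dedecker et al. [2026] for geometric mixing, instead restrict the class of functions. To our knowledge neither (1) nor the central limit theorem under $\Lambda<\infty$ was known in $L_r$ for $r>2$.

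The proof has two steps. First, after two events of small probability are removed, a small strong mixing coefficient becomes a small maximal correlation, and curvature turns this into a covariance bound in $\mathbb B$. Second, we apply that bound to whole dyadic blocks. The loss caused by the geometry is then paid once per dyadic scale, and not once per lag. Grothendieck's inequality was brought to strong mixing by Dehling and Philipp [1982], in Hilbert space. Dyadic recursions under maximal correlation go back to Ibragimov [1975].

Section 2 presents the maximal inequality and Section 3 symmetrization. Section 4 treats limit theorems and the necessary geometric condition. Proofs are in the appendix.

Throughout, $\|Z\|_q:=(\mathbb E|Z|^q)^{1/q}$ and $Q_Z(u):=\inf\{z\ge0:\mathbb P(|Z|>z)\le u\}$. The norm of the dual $\mathbb B^*$ is also written $|\cdot|$, and random vectors are strongly measurable. We set $\alpha(\mathcal A,\mathcal B):=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$. The constant $K$ may change from line to line and depends at most on $\mathbb B$ and $q$.

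## 2 Maximal moment inequality

### 2.1 Geometry

Following Pinelis [1994], $\mathbb B$ is *2-smooth* with constant $D\ge1$ if

$$|x+y|^2+|x-y|^2\le2|x|^2+2D^2|y|^2\quad\text{for all }x,y.$$

By standard convexity arguments $\psi:=|\cdot|^2$ is then Fréchet differentiable, and

$$
\psi(x+y)\le\psi(x)+\langle\psi'(x),y\rangle+D^2|y|^2,\qquad|\psi'(x)-\psi'(y)|\le2D^2|x-y|. \tag{3}
$$

The second notion is due to Pisier [2010]. Consider linear maps $T$ between spaces of real functions on two finite probability spaces, with norm at most $1$ on $L_1$ and on $L_\infty$, and at most $\epsilon$ on $L_2$. Let $\Delta(\epsilon)\le1$ be the supremum of the norms of such $T$ acting on $L_2(\mathbb B)$. Pisier calls $\mathbb B$ uniformly curved if $\Delta(\epsilon)\to0$ as $\epsilon\to0$. We call it *Dini curved* if $\sum_j\Delta(2^{-j})<\infty$. Equivalently $\sum_j\delta(2^{-j})<\infty$, where

$$\delta(a):=2\Delta(4\sqrt a)+4a^{1/4}\le6,\qquad 0\le a\le1.$$

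This property passes to subspaces and to equivalent norms. A complex interpolation space $[Y,\mathcal H]_\theta$, with $Y$ arbitrary and $\mathcal H$ a Hilbert space, has $\Delta(\epsilon)\le\epsilon^\theta$.

**Example 1.** For $2\le r<\infty$, the space $L_r$ and the Schatten class of order $r$ have $D^2=r-1$ [Ball et al., 1994] and $\Delta(\epsilon)\le\epsilon^{2/r}$. This covers $\mathbb R^p$ with the $l_r$-norm, uniformly in $p$.

**Example 2.** A separable Banach lattice of type 2 is 2-convex and $r$-concave for some finite $r$. It can be renormed so that both constants equal one, and it is then 2-smooth [Lindenstrauss and Tzafriri, 1979, Sections 1.d and 1.f]. Its complexification has the form $[Y,\mathcal H]_\theta$ with $\theta>0$ [Pisier, 1979], so it is Dini curved.

### 2.2 Dependence: two variables

Write $\operatorname{Cov}(U,V):=\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle$. The first result holds in every $\mathbb B$.

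**Proposition 2.1.** *Let $U$ in $\mathbb B^*$ and $V$ in $\mathbb B$ be square integrable, with $\alpha(\sigma(U),\sigma(V))\le a\le1$. Then*

$$|\operatorname{Cov}(U,V)|\le\delta(a)\|U\|_2\|V\|_2+2\int_0^aQ_UQ_V\,du.$$

**Remark 2.1.** The integral is the scalar bound of Rio [1993]. The first term cannot be omitted in $l_r$, $r>2$. Let $\zeta$ be uniform on $\{-1,1\}^p$, let $i$ be an independent uniform index, and put $V=p^{-1/r}\zeta$ and $U=\zeta_ie_i$. Both have zero mean and norm one. By Bessel's inequality their maximal correlation is at most $a:=p^{-1/2}$, yet $\operatorname{Cov}(U,V)=a^{2/r}$.

### 2.3 Dependence: partial sums

**Assumption M.** The $x_t$ have zero mean, and $Q_{x_t}\le Q$ for a nonincreasing function $Q$. The numbers $1=\alpha_0\ge\alpha_1\ge\cdots\ge0$ satisfy

$$\alpha\big(\sigma(x_s:s\le t),\,\sigma(x_s:s\ge t+j)\big)\le\alpha_j\quad\text{for all }t\text{ and }j\ge1.$$

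Finally, $0<\Lambda<\infty$.

For a finite sample one may take $\alpha_j=0$ when $j\ge n$. With $\alpha^{-1}(u):=\#\{j\ge0:\alpha_j>u\}$ we have $\Lambda=\int_0^1\alpha^{-1}Q^2\,du$. The following is the main result.

**Theorem 2.2.** *Let $\mathbb B$ be 2-smooth with constant $D$ and Dini curved, and let Assumption M hold.*

*a. Inequality (1) holds with*
$$\mathcal K_{\mathbb B}=400D^2\prod_{j\ge0}\big(1+24D^2\delta(2^{-j})\big)<\infty.$$

*b. For every $q>2$,*
$$\mathbb E\max_{k\le n}|S_k|^q\le K\Big\{(n\Lambda)^{q/2}+n\int_0^1[\alpha^{-1}(u)]^{q-1}Q^q(u)\,du\Big\}.$$

**Remark 2.2.** Part (b) has the form of the scalar inequality in Rio [2017, Theorem 6.3]. If $|x_t|\le\mathcal M$ we may take $\Lambda=\mathcal M^2\sum_j\alpha_j$. If $\|x_t\|_s\le\mathcal M$ for some $s>2$, we may take $\Lambda=\frac s{s-2}\mathcal M^2\sum_j\alpha_j^{1-2/s}$. In $L_r$ the required mixing rate therefore does not depend on $r$.

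In finite dimension, curvature can be created by interpolating with the John ellipsoid, a device used for nonlinear spectral gaps by Naor [2017].

**Corollary 2.3.** *There is a universal constant $C$ such that, for every norm on $\mathbb R^p$ that is 2-smooth with constant $D$, Assumption M implies*

$$\mathbb E\max_{k\le n}|S_k|^2\le(2D)^{C\sqrt{\ln(2p)}}\,n\Lambda.$$

*For $p\ge3$, the maximum norm on $\mathbb R^p$ and the spectral norm on $p\times p$ matrices satisfy (1) with constant $\exp\{C\sqrt{\ln p}\,\ln\ln p\}=p^{o(1)}$.*

Passing through the Euclidean norm costs a factor $p$ instead. We do not claim that the factors in Corollary 2.3 are sharp.

## 3 Symmetrization

### 3.1 Dependence: strong mixing

Let $n=\mathcal Nb$, and let $\mathcal S_l$ be the sum of $x_t$ over the $l$-th block of length $b$. Take independent Rademacher variables $\{\varepsilon_l\}$, independent of the sample, and put $\bar x_n^*:=n^{-1}\sum_{l\le\mathcal N}\varepsilon_l\mathcal S_l$. With $h:=\lceil\sqrt b\,\rceil$, define

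$$\mathcal R_b^2:=\sum_{j>h/2}\int_0^{\alpha_j}Q^2\,du+\Lambda\Big\{\frac hb+\sum_{k\ge0}\delta(\alpha_{2^kh})\Big\}.$$

Recall that $\mathbb B$ is *UMD* if, for $1<q<\infty$, changing the signs of martingale differences multiplies the $\mathcal L_q$-norm of their sum by at most a constant $\beta_q$. The spaces in Example 1 are UMD [Hytönen et al., 2016].

**Theorem 3.1.** *Let $\mathbb B$ be 2-smooth, Dini curved and UMD, and let Assumption M hold. For $1<q\le2$,*

$$\|\bar x_n\|_q\le\beta_q\|\bar x_n^*\|_q+K\frac{\mathcal R_b}{\sqrt n},\qquad\|\bar x_n^*\|_q\le\beta_q\|\bar x_n\|_q+K\frac{\mathcal R_b}{\sqrt n}.$$

*For fixed $Q$ and $\{\alpha_j\}$, we have $\mathcal R_b\to0$ as $b\to\infty$.*

**Remark 3.1.** For fixed $Q$ and $\{\alpha_j\}$ the remainder is thus $o(n^{-1/2})$ for any diverging block length. On $\mathbb R^p$ with the $l_r$-norm, $2\le r<\infty$, this holds with no restriction on $p$.

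### 3.2 Dependence: maximal correlation

Let $\rho_j$ bound the maximal correlation between $\sigma(x_s:s\le t)$ and $\sigma(x_s:s\ge t+j)$ for all $t$. A logarithmic rate for $\rho_j$ removes both the blocks and the remainder from the first inequality.

**Proposition 3.2.** *Let $\mathbb B$ be a closed subspace of $[Y,\mathcal H]_\theta$, where $Y$ is UMD, $\mathcal H$ is a Hilbert space and $0<\theta<1$. Let the $x_t$ be square integrable with zero mean, and let $\varrho:=\sum_{k\ge0}\rho_{2^k}^\theta<\infty$. Then, with $K$ depending only on $Y$ and $\theta$,*

$$\|S_n\|_2\le Ke^{K\varrho}\Big\|\sum_{t=1}^n\varepsilon_tx_t\Big\|_2.$$

**Remark 3.2.** This covers $L_r$ and the Schatten classes for all $1<r<\infty$. The scalar symmetrization of Bryc and Smoleński [1993] restricts correlations between arbitrary interlaced sets of indices. Here only past and future are compared.

## 4 Application: limit theorems

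Let $W_n$ be the polygonal process with $W_n(k/n)=S_k/\sqrt n$.

**Theorem 4.1.** *Let $\mathbb B$ be 2-smooth and Dini curved, and let $\{x_t\}_{t\in\mathbb Z}$ be strictly stationary and satisfy Assumption M. Then $W_n$ converges weakly in $C([0,1];\mathbb B)$ to a Brownian motion $W$, with*

$$\mathbb E\langle f,W(1)\rangle^2=\sum_{j\in\mathbb Z}\mathbb E\langle f,x_0\rangle\langle f,x_j\rangle,\qquad f\in\mathbb B^*.$$

Hoffmann-Jørgensen and Pisier [1976] proved that the central limit theorem holds for all zero mean, square integrable iid sequences if and only if $\mathbb B$ has type 2. For lattices the answer under strong mixing is the same.

**Corollary 4.2.** *For a separable Banach lattice $\mathbb B$ the following are equivalent.*

*a. $\mathbb B$ has type 2.*

*b. Inequality (1) holds under Assumption M, for some constant $\mathcal K_{\mathbb B}$.*

*c. $S_n/\sqrt n$ has a Gaussian weak limit for every strictly stationary sequence that satisfies Assumption M.*

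In general spaces, strong mixing imposes a further necessary condition. Say that $\mathbb B$ has *property (P)* if, for some $\Gamma<\infty$,

$$\|f(\xi_0)-\mathbb Ef(\xi_0)\|_2\le\Gamma\|f(\xi_1)-f(\xi_0)\|_2$$

for every $\mathbb B$-valued $f$ and every finite stationary reversible Markov chain $\{\xi_t\}$ whose nontrivial eigenvalues lie in $[-1/2,1/2]$. This is the $\mathbb B$-valued Poincaré inequality for expanders.

**Theorem 4.3.** *a. Suppose $\mathbb B$ fails (P). For each $n$ there is a zero mean strictly stationary sequence with $|x_t|\le1$, mixing coefficients at most $2^{-j}$, and $\|\bar x_n\|_2\ge1/4$. There is also a single sequence of this kind for which $S_n/\sqrt n$ is not tight.*

*b. Suppose $\mathbb B$ is uniformly convex and has (P), and let $\alpha_j\downarrow0$ at any rate. Then $\sup\|\bar x_n\|_2\to0$, where the supremum is over all zero mean samples with $|x_t|\le1$ and mixing coefficients at most $\alpha_j$.*

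**Remark 4.1.** By (a), removing curvature from Theorem 2.2 or Theorem 4.1 would show that every 2-smooth space has (P). That is the 2-smooth case of the question whether classical expanders are expanders with respect to every superreflexive space [Pisier, 2010; Mendel and Naor, 2014].

### 4.1 Conclusion

In 2-smooth Dini curved spaces, the maximal inequality and the invariance principle hold under the scalar strong mixing condition, and so does block symmetrization if the space is UMD. The geometric condition is exact for the central limit theorem in lattices, and (P) is exact for the uniform law of large numbers in uniformly convex spaces. We have not determined whether (P) can replace Dini curvature in Theorem 2.2. Nor do we know whether UMD is needed in Theorem 3.1.

## A Appendix: omitted proofs

Put $[Z]_a:=(\int_0^aQ_Z^2\,du)^{1/2}$. Since

$$[Z]_a^2=\sup\{\mathbb Ew|Z|^2:0\le w\le1,\ \mathbb Ew\le a\},$$

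this is a seminorm, and conditional expectations do not increase it. Also $\int_0^aQ_UQ_V\,du\le[U]_a[V]_a$.

Under Assumption M write $\lambda_j:=\int_0^{\alpha_j}Q^2\,du$, so that $\Lambda=\sum_j\lambda_j$. Monotonicity of $Q$ and of $\alpha_j$ gives, for $j,m\ge1$,

$$
\alpha_j\lambda_0\le\lambda_j\le\Lambda/j,\qquad\sum_{k\ge0}2^km\,\lambda_{2^km}\le2\sum_{j>m/2}\lambda_j. \tag{A.1}
$$

**Lemma A.1.** *Let $\mathcal A,\mathcal B$ be finite $\sigma$-fields with $\alpha(\mathcal A,\mathcal B)\le a$, where $a>0$. There are $A\in\mathcal A$ and $B\in\mathcal B$ with $\mathbb P(A^c),\mathbb P(B^c)\le\sqrt a$ such that*

$$|\operatorname{Cov}(u1_A,v1_B)|\le8\sqrt a\,\|u\|_2\|v\|_2$$

*for all real $\mathcal A$-measurable $u$ and $\mathcal B$-measurable $v$.*

**Proof.** Regard $u$ and $v$ as functions on the atoms of positive probability. We have $|\operatorname{Cov}(u,v)|\le4a\|u\|_\infty\|v\|_\infty$.

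Grothendieck's theorem [Pisier, 2012, Section 2] says that a real bilinear form of norm $c$ on $C(S)\times C(T)$ is bounded by $K_Gc\|u\|_{L_2(\mu)}\|v\|_{L_2(\nu)}$ for some probability measures $\mu,\nu$, where $K_G<2$. Hence there are probability densities $f$ and $g$, measurable for $\mathcal A$ and $\mathcal B$ respectively, with

$$|\operatorname{Cov}(u,v)|\le8a(\mathbb Efu^2)^{1/2}(\mathbb Egv^2)^{1/2}.$$

Take $A=\{f\le a^{-1/2}\}$ and $B=\{g\le a^{-1/2}\}$, and use Markov's inequality. $\mathcal{QED}$

For an integer interval $I=(i,j]$ write $H_I:=H_j-H_i$ and $z_I:=\sum_{t\in I}z_t$.

**Lemma A.2.** *Let $z_1,\dots,z_N\in\mathbb B$ and $H_0,\dots,H_N\in\mathbb B^*$, with $H_0=0$. Then*

$$
\sum_{t=1}^N\langle H_{t-1},z_t\rangle=\sum_{t=2}^N\langle H_{t-1}-H_{t-2},z_t\rangle+\sum_{k:\,2^{k+1}<N}\ \sum_{(I,J)\in\mathcal W_k}\langle H_I,z_J\rangle. \tag{A.2}
$$

*Here $\mathcal W_k$ depends only on $N$ and $k$. It consists of at most $2N2^{-k}$ pairs of intervals of length at most $2^k$, with $\min J-\max I>2^k$.*

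**Proof.** Let $I_{k,i}:=(i2^k,(i+1)2^k]\cap[1,N]$ be the dyadic intervals of level $k$. Let $\mathcal W_k$ consist of the pairs $(I_{k,i},I_{k,j})$ of nonempty intervals with $j-i\ge2$ and $\lfloor j/2\rfloor-\lfloor i/2\rfloor\le1$. Then $j-i\in\{2,3\}$, which gives the count and the gap.

Each $(s,t)$ with $t\ge s+2$ lies in exactly one product $I\times J$, namely at the last level where the two indices differ by at least two. Now expand the left side of (A.2) as $\sum_{s<t}\langle H_s-H_{s-1},z_t\rangle$. $\mathcal{QED}$

**Proof of Proposition 2.1.** The case $a=0$ is trivial. Both sides are continuous in $\mathcal L_2$, so we may assume $U$ and $V$ take finitely many values. Apply Lemma A.1 to the $\sigma$-fields $\mathcal A,\mathcal B$ that they generate. The map

$$Tv:=\tfrac12\,1_A\{\mathbb E(v1_B\mid\mathcal A)-\mathbb E(v1_B)\}$$

has norm at most $1$ on $L_1$ and on $L_\infty$, and at most $4\sqrt a$ on $L_2$. Therefore

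$$|\operatorname{Cov}(U1_A,V1_B)|\le2\Delta(4\sqrt a)\|U\|_2\|V\|_2.$$

It remains to treat $(U',V')=(U1_{A^c},V)$ and $(U',V')=(U1_A,V1_{B^c})$. In either case

$$|\operatorname{Cov}(U',V')|\le\mathbb E|U'||V'|+\mathbb E|U'|\,\mathbb E|V'|=\operatorname{Cov}(|U'|,|V'|)+2\,\mathbb E|U'|\,\mathbb E|V'|.$$

By Cauchy–Schwarz the last term is at most $2a^{1/4}\|U\|_2\|V\|_2$. By Hoeffding's identity the scalar covariance is at most

$$\int_0^\infty\!\!\int_0^\infty\min\{a,\mathbb P(|U|>y),\mathbb P(|V|>z)\}\,dy\,dz=\int_0^aQ_UQ_V\,du.$$

Add the three bounds. $\mathcal{QED}$

**Proof of Theorem 2.2. Claim (a).** For $I=(i,j]\subset(0,n]$ let $M_I:=\max_{i<k\le j}|S_k-S_i|$, and define

$$v_k:=\max\{\mathbb EM_I^2/\#I:1\le\#I\le2^k\}.$$

The triangle inequality gives $v_k\le2^k\lambda_0$ and $[M_I]_{\alpha_j}\le\#I\,\lambda_j^{1/2}$.

*Step 1: a pathwise bound.* Fix a subinterval and relabel it as $(0,N]$. Put $M_j:=\max_{k\le j}|S_k|$, with $M_0=0$. Let $e_j:=\psi'(S_j)/(2|S_j|)$ be the norming functional of $S_j$, or zero if $S_j=0$, and set

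$$G_k:=\sum_{j\le k}(M_j-M_{j-1})e_j.$$

We follow the pathwise proof of Doob's inequality, used in the scalar case by Rio [2017, Chapter 3]. Since $|S_j|=M_j$ whenever $M_j>M_{j-1}$, summation by parts gives

$$\tfrac12M_N^2\le\sum_{j=1}^N(M_j-M_{j-1})M_j=\langle G_N,S_N\rangle-\sum_{t=1}^N\langle G_{t-1},x_t\rangle.$$

Use $\langle G_N,S_N\rangle\le M_N|S_N|\le M_N^2/4+|S_N|^2$, and expand $|S_N|^2$ by (3). This yields

$$M_N^2\le4D^2\sum_{t=1}^N|x_t|^2+\sum_{t=1}^N\langle H_{t-1},x_t\rangle,\qquad H_t:=4\{\psi'(S_t)-G_t\}.$$

The process $H_t$ is adapted, and $H_0=0$. By (3) and $|G_j-G_i|\le M_j-M_i\le M_{(i,j]}$, we have $|H_I|\le12D^2M_I$.

*Step 2: a recursion.* Take expectations and apply (A.2). Its first sum contributes at most $12D^2N\lambda_0$. For $(I,J)\in\mathcal W_k$ we have $\mathbb Ex_J=0$, so Proposition 2.1 gives

$$\mathbb E\langle H_I,x_J\rangle\le12D^2\big\{\delta(\alpha_{2^k})2^kv_k+2\cdot4^k\lambda_{2^k}\big\}.$$

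Sum over $\mathcal W_k$ and over $k$, and use (A.1) with $m=1$. Since the subinterval was arbitrary, for every $L\ge0$,

$$v_L\le112D^2\Lambda+24D^2\sum_{k<L}\delta(\alpha_{2^k})v_k.$$

*Step 3: solving the recursion.* Let $k_0\ge0$ be the least integer with $2^{k_0}\lambda_0\ge\Lambda$. Then $\sum_{k<k_0}v_k\le2\Lambda$, and (A.1) gives $\alpha_{2^k}\le2^{k_0-k}$. Since $\delta\le6$,

$$v_L\le400D^2\Lambda+24D^2\sum_{k_0\le k<L}\delta(2^{k_0-k})v_k.$$

The discrete Gronwall inequality now gives $v_L\le\mathcal K_{\mathbb B}\Lambda$ for all $L$.

**Claim (b).** We combine (a) with a Hoffmann-Jørgensen stopping argument and Rio's choice of truncation. Assume the right side is finite, so that $M:=\max_{k\le n}|S_k|$ is in $\mathcal L_q$. Write $R:=\alpha^{-1}Q$, which is nonincreasing. We first show that for $y>0$,

$$
\mathbb P(M>5y)\le\frac{\mathcal K_{\mathbb B}n\Lambda}{y^2}\,\mathbb P(M>y)+\frac{3n}y\int_0^1Q\,1_{\{R>y\}}\,du. \tag{A.3}
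$$

Let $u_0$ be the length of $\{R>y\}$. If $u_0=1$, then (A.3) follows from Markov's inequality. Otherwise fix $u\in(u_0,1)$ and put $Z:=\sum_t(|x_t|-Q(u))_+$, so that $\mathbb EZ\le n\int_0^uQ$. If $Q(u)=0$ then $M\le Z$, and Markov's inequality suffices again.

If $Q(u)>0$, let $g:=\lfloor y/Q(u)\rfloor\ge\alpha^{-1}(u)\ge1$. Then $\alpha_g\le u$ and $1/g\le2Q(u)/y$. Split the sample into blocks of length $g$, and let $\tau$ be the first $k$ with $|S_k|>y$.

Suppose $\tau$ lies in block $l$, $Z\le y$ and $M>5y$. The terms from $\tau$ to the end of block $l+1$ have total norm at most $3y$. Hence $M_{((l+1)g,n]}>y$. Mixing and (a) therefore give

$$\mathbb P(M>5y)\le\frac{\mathbb EZ}y+\mathbb P(M>y)\frac{\mathcal K_{\mathbb B}n\Lambda}{y^2}+\frac{nu}g.$$

Since $uQ(u)\le\int_0^uQ$, letting $u\downarrow u_0$ proves (A.3). Integrating (A.3) against $qy^{q-1}dy$ gives

$$5^{-q}\,\mathbb EM^q\le\frac q{q-2}\mathcal K_{\mathbb B}n\Lambda\,\mathbb EM^{q-2}+\frac{3qn}{q-1}\int_0^1QR^{q-1}\,du.$$

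Young's inequality completes the proof. $\mathcal{QED}$

**Proof of Corollary 2.3.** By John's theorem there is a Euclidean norm with $|x|\le|x|_{\mathcal H}\le\sqrt p\,|x|$. Complexify both norms by

$$|x+\mathrm iy|^2:=\frac1\pi\int_0^{2\pi}|x\cos\phi+y\sin\phi|^2\,d\phi.$$

This preserves the comparison and the constant $D$. The interpolated norm satisfies $|x|\le|x|_\theta\le p^{\theta/2}|x|$ and has $\Delta(\epsilon)\le\epsilon^\theta$.

It is also 2-smooth with constant $D$. Indeed, that property says that $(x,y)\mapsto2^{-1/2}(x+y/D,\,x-y/D)$ is a contraction on $l_2$-sums, and contractions interpolate.

Thus $\delta(2^{-j})\le12\cdot2^{-j\theta/4}$. With $C$ denoting universal constants, Theorem 2.2 gives (1) with constant

$$400D^2p^\theta\prod_{j\ge0}\big(1+288D^22^{-j\theta/4}\big)\le\exp\{\theta\ln p+C\ln^2(2D)/\theta\}.$$

Take $\theta=\ln(2D)/\sqrt{\ln(2p)}$ if this is below one. Otherwise $p\le(2D)^{\sqrt{\ln(2p)}}$, and we apply Theorem 2.2 to the Euclidean norm.

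Finally, the maximum and spectral norms are within a factor $e$ of the $l_r$ and Schatten norms with $r=2+\ln p$. Example 1 then gives the last claim. $\mathcal{QED}$

**Proof of Theorem 3.1.** Let $\mathcal F_t:=\sigma(x_1,\dots,x_t)$ and $P_l:=\mathbb E(\mathcal S_l\mid\mathcal F_{(l-1)b})$. We show that

$$
\Big\|\sum_{l=1}^{\mathcal N}P_l\Big\|_2\le K\sqrt n\,\mathcal R_b. \tag{A.4}
$$

*Step 1: one block.* If $\mathbb EV=0$ and $\alpha(\mathcal A,\sigma(V))\le a$, then Proposition 2.1 and duality give

$$\|\mathbb E(V\mid\mathcal A)\|_2\le\delta(a)\|V\|_2+2[V]_a.$$

Split a block into its first $h$ terms and the stretches at positions $(m,2m]$, for $m=h,2h,4h,\ldots<b$. By Theorem 2.2(a), (A.1) and $\delta^2\le6\delta$,

$$\|P_l\|_2\le K\sqrt{h\Lambda}+K\sum_m\sqrt m\,\big\{\delta(\alpha_m)\sqrt\Lambda+\sqrt{m\lambda_m}\big\}\le K\sqrt b\,\mathcal R_b.$$

*Step 2: all blocks.* Put $H_l:=\psi'(P_1+\cdots+P_l)$, so that $|H_I|\le2D^2|P_I|$. By (3), (A.2) and Step 1,

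$$\mathbb E\Big|\sum_lP_l\Big|^2\le Kn\mathcal R_b^2+\sum_k\sum_{(I,J)\in\mathcal W_k}\mathbb E\langle H_I,P_J\rangle.$$

Fix $(I,J)\in\mathcal W_k$ and let $m=2^kb$. Since $H_I$ is determined before the blocks in $J$ begin, $\mathbb E\langle H_I,P_J\rangle=\mathbb E\langle H_I,\mathcal S_J\rangle$.

Theorem 2.2(a) bounds $\|\mathcal S_I\|_2$ and $\|\mathcal S_J\|_2$ by $K\sqrt{m\Lambda}$. The $d_l:=\mathcal S_l-P_l$ are martingale differences, so (3) gives

$$\|d_I\|_2^2\le D^2\sum_{l\in I}\|d_l\|_2^2\le Km\Lambda.$$

Hence $\|P_I\|_2\le K\sqrt{m\Lambda}$ as well. Moreover $[P_I]_{\alpha_m}$ and $[\mathcal S_J]_{\alpha_m}$ are at most $m\lambda_m^{1/2}$.

By Proposition 2.1, level $k$ contributes at most $Kn\{\delta(\alpha_m)\Lambda+m\lambda_m\}$. Since $b\ge h$, summing over $k$ and using (A.1) proves (A.4).

*Step 3: signs.* For each fixed choice of block signs, $\{\eta_tx_t\}$ satisfies Assumption M and generates the same filtration. Thus (A.4) also holds for $\sum_l\varepsilon_lP_l$. Apply the UMD property in both directions to $\sum_ld_l$ and $\sum_l\varepsilon_ld_l$, and average over the signs. This gives both inequalities.

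Lastly, (A.1) gives $\alpha_{2^kh}\le\Lambda/(\lambda_0h2^k)$, so Dini curvature implies $\mathcal R_b\to0$. $\mathcal{QED}$

**Proof of Proposition 3.2.** We may work in the whole space $[Y,\mathcal H]_\theta$. This space and its dual are UMD. Let $a_k:=\|\sum_J\varepsilon_Jx_J\|_2$, where the sum is over the dyadic intervals of level $k$. Thus $a_0=\|\sum_t\varepsilon_tx_t\|_2$, and $a_k=\|S_n\|_2$ for large $k$.

Split $\mathcal W_k$ into two families according to whether $j-i$ is 2 or 3. In each family, $I$ and $J$ determine one another. Define

$$T_Jv:=\mathbb E\big[\mathbb E(v\mid x_t,\,t\ge\min J)\mid\mathcal F_{\max I}\big]-\mathbb Ev.$$

The *R-bound* of such a family is the best $c$ in $\|\sum\varepsilon_JT_Jv_J\|_2\le c\|\sum\varepsilon_Jv_J\|_2$. We use three facts.

* On $L_2(Y)$ the R-bound is at most $K$, because conditional expectations on nested $\sigma$-fields are R-bounded in UMD spaces [Hytönen et al., 2016, Section 4.2].
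* On $L_2(\mathcal H)$ it is at most $\rho_{2^k}$.
* Between UMD spaces, R-bounds interpolate geometrically up to a constant [Hytönen et al., 2017, Section 8.4].

Hence, over any part of either family,

$$
\Big\|\sum_J\varepsilon_J\,\mathbb E(x_J\mid\mathcal F_{\max I})\Big\|_2\le K\rho_{2^k}^\theta a_k. \tag{A.5}
$$

Fix $L$, and let $\eta_t$ be the sign of the level $L$ interval containing $t$. For a $\mathbb B^*$-valued $Z$ with $\|Z\|_2\le1$, put $H_s:=\mathbb E(Z\mid x_t,\eta_t,\,t\le s)-\mathbb EZ$. Then

$$\mathbb E\Big\langle Z,\sum_t\eta_tx_t\Big\rangle=\sum_t\mathbb E\langle H_t-H_{t-1},\eta_tx_t\rangle+\sum_t\mathbb E\langle H_{t-1},\eta_tx_t\rangle.$$

Apply (A.2) to the last sum. A pair $(I,J)$ contributes zero unless both intervals lie in one interval of level $L$, since otherwise the signs on $J$ are independent of $H_I$ and the sample. In the remaining case $k<L$, and $x_J$ may be replaced by $\mathbb E(x_J\mid\mathcal F_{\max I})$.

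With new signs $\varepsilon'$, we have $\sum_J\langle u_J,w_J\rangle=\mathbb E_{\varepsilon'}\langle\sum\varepsilon'_Ju_J,\sum\varepsilon'_Jw_J\rangle$. By UMD, a signed sum of increments of $H$ over disjoint intervals has $\mathcal L_2$-norm at most $K$. Cauchy–Schwarz and (A.5), followed by a supremum over $Z$, therefore give

$$a_L\le Ka_0+K\sum_{k<L}\rho_{2^k}^\theta a_k.$$

Gronwall's inequality proves the claim. $\mathcal{QED}$

**Proof of Theorem 4.1 and Corollary 4.2.** We use only (1). Let $\{y_i\}$ be dense in $\mathbb B$, and let $g_m(x)$ be the first nearest point to $x$ among $0,y_1,\dots,y_m$. Then $|x-g_m(x)|\le|x|$ and $g_m(x)\to x$.

The variables $x_t^{(m)}:=g_m(x_t)-\mathbb Eg_m(x_t)$ are bounded and finite dimensional, and $\sum_j\alpha_j<\infty$ by (A.1). By the finite dimensional invariance principle [Doukhan et al., 1994; Dedecker and Merlevède, 2003], their polygonal processes $W_n^{(m)}$ converge to Brownian motions $W^{(m)}$.

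Let $Q_m$ be the quantile function of $|x_0-x_0^{(m)}|$. Then $Q_m\to0$ pointwise, and $Q_m\le Q+\mathbb E|x_0|$. By (1) and dominated convergence,

$$\sup_n\mathbb E\sup_{0\le s\le1}|W_n(s)-W_n^{(m)}(s)|^2\le\mathcal K_{\mathbb B}\int_0^1\alpha^{-1}Q_m^2\,du\to0.$$

Thus the laws of $W^{(m)}$ are Cauchy in the Prokhorov metric, and $W_n$ converges to their limit. The limit is a continuous centered Gaussian process with independent stationary increments. Its covariance is identified by the scalar theorem applied to $\langle f,x_t\rangle$.

In Corollary 4.2, Example 2 and Theorem 2.2 show that (a) implies (b). The preceding argument shows that (b) implies (c). Finally (c) includes the iid case, so it implies (a) by Hoffmann-Jørgensen and Pisier [1976]. $\mathcal{QED}$

**Proof of Theorem 4.3. Claim (a).** For every $\epsilon>0$ there are an admissible chain and a zero mean $f$ with $\|f(\xi_0)\|_2=1$ and $\|f(\xi_1)-f(\xi_0)\|_2\le\epsilon$. The scalar spectral gap gives $\operatorname{Var}|f(\xi_0)|\le\epsilon^2$. Hence the radial projection $\tilde f$ of $f$ onto the unit ball is within $\epsilon$ of $f$ in $\mathcal L_2$.

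Put $x_t:=\{\tilde f(\xi_t)-\mathbb E\tilde f(\xi_t)\}/2$. Then $\|2x_t-f(\xi_0)\|_2\le(t+2)\epsilon$, so $\|\bar x_n\|_2\ge1/4$ for small $\epsilon$. The maximal correlation at lag $j$ is at most $2^{-j}$, and therefore so is the mixing coefficient.

For the second assertion, take independent sequences $x^{(i)}$ of this kind for $n_i=16^i$, and let $x_t:=\sum_{i\ge1}2^{-i}x_t^{(i)}$. Its maximal correlations are again at most $2^{-j}$, by the Csáki–Fischer theorem [Bradley, 2005, Section 5].

Let a prime denote an independent copy. The symmetric variable $\bar x_{n_i}^{(i)}-\bar x_{n_i}^{(i)\prime}$ is bounded by 2 and has $\mathcal L_2$-norm at least $1/4$. Its norm therefore exceeds $1/8$ with probability at least $3/256$. By Lévy's inequality,

$$\mathbb P\big(|S_{n_i}-S_{n_i}'|>2^i\sqrt{n_i}/8\big)\ge3/512,$$

which excludes tightness.

**Claim (b).** *Step 1.* Let $U,V$ have zero mean and take values in the unit ball, with $\alpha(\sigma(U),\sigma(V))\le a$ and $0<t:=a^{1/4}\le1/22$. We show that

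$$
\|U\|_2\le2\Gamma\big(\|U-V\|_2^2+12t\big)^{1/2}. \tag{A.6}
$$

By approximation, assume that $U$ and $V$ take finitely many values. Let $\pi$ be their joint law, and take $A,B$ from Lemma A.1. Put $\pi_0:=(1-t)\pi|_{A\times B}$. The measure $\pi-\pi_0$ has mass $w\in[t,3t]$; call its marginals $\mu_1$ and $\nu_1$. Then

$$\pi':=\pi_0+w^{-1}\mu_1\otimes\nu_1$$

has the same marginals as $\pi$.

Let $u(U)$ and $v(V)$ be real, with zero mean and unit variance. By Lemma A.1,

$$\Big|\int uv\,d\pi_0\Big|\le8\sqrt a+|\mathbb Eu1_{A^c}|\,|\mathbb Ev1_{B^c}|\le9t^2.$$

Since $\pi-\pi_0=t\pi+(1-t)\pi|_{(A\times B)^c}$, both $|\int u\,d\mu_1|$ and $|\int v\,d\nu_1|$ are at most $\sqrt2\,t$. Thus $\pi'$ has maximal correlation at most $9t^2+2t\le1/2$.

Draw $V'$ from the law of $V$. Given $V'$, draw $U_0$ and $U_1$ independently from the conditional law under $\pi'$. The pair $(U_0,U_1)$ defines a reversible chain whose nontrivial eigenvalues lie in $[0,1/4]$. Property (P) gives $\|U\|_2\le2\Gamma\|U_0-V'\|_2$. Since $\|U_0-V'\|_2^2\le\|U-V\|_2^2+4w$, this proves (A.6).

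*Step 2.* Let $\ell_n$ be the supremum in the claim. The sequence $n\ell_n$ is subadditive, so $\ell_n$ has a limit $\ell$. Suppose $\ell>0$.

Choose a sample of length $2m+\lceil\sqrt m\,\rceil$ that is within $1/m$ of the supremum. Let $U$ and $V$ be the means of its first and last $m$ terms. As $m\to\infty$,

$$\|U\|_2,\|V\|_2\le\ell+o(1),\qquad\|(U+V)/2\|_2\ge\ell-o(1).$$

The space $L_2(\mathbb B)$ is uniformly convex [Day, 1941], so $\|U-V\|_2\to0$. Now (A.6) gives $\|U\|_2\to0$. Hence $\|U+V\|_2\to0$, a contradiction. $\mathcal{QED}$
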